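# A SHORT SOLUTION OF THE PERFECTLY MATCHABLE SUBGRAPH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharifov showed that, in a bipartite graph with $n$ nodes and nonnegative edge weights, a heaviest induced subgraph having a perfect matching can be found in $O(n^3)$ time. We derive this result from one counting identity and one greedy pass through the nodes. The proof is self-contained and gives the bound $O(n(m+n))$, where $m$ is the number of edges. We also give a short proof of his characterization of bipartite graphs with a perfect matching by a base of an extended polymatroid. Finally, we show that his linear program for the problem can exceed the true optimum, and that one further inequality per edge makes its optimal value exact for nonnegative weights.

**Keywords.** Bipartite graph, perfectly matchable subgraph, node weighted matching, extended polymatroid.

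**Mathematics Subject Classification.** 05C70, 05C85.

## 1. INTRODUCTION

Finding an induced bipartite subgraph of maximum edge weight is NP-hard (see Cornaz and Mahjoub [3]). Sharifov [8] studied a related problem, in which the given graph is bipartite and the induced subgraph must have a perfect matching, and found it to be polynomial. Our purpose is to give a simpler proof of his result.

All graphs are finite and simple, with $n$ nodes and $m$ edges. A bipartite graph is written $G=(UV,E)$, where $UV=U\cup V$. For a node set $S$, let $\gamma(S)$ and $\delta(S)$ be the sets of edges with two ends and with exactly one end in $S$. We put $\delta(w)=\delta(\{w\})$ and $d_w=|\delta(w)|$, and write $y(L)$ for the sum of the entries of a vector $y$ over $L$. The set of nodes covered by a matching $M$ is $C(M)$, and sets of this form are called *matchable*. A matching is *maximal* if no edge can be added to it, and *maximum* if it has the largest possible number of edges. Arithmetic operations and comparisons take unit time.

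Linear optimization over matchable sets is well understood. The associated polytope was described by Balas and Pulleyblank [1, 2], and a separation algorithm is due to Cunningham and Green-Krótki [4]. For node weights $p$, the problem

$$\max\{p(C(M)) : M \text{ is a matching of } G\} \tag{1}$$

is the ordinary maximum weight matching problem with weight $p_u+p_v$ on each edge $uv$.

The *maximum weight perfectly matchable subgraph problem* (PMSP) has a quadratic objective instead. Given edge weights $c\ge 0$, it asks for a matchable set $S$ maximizing $c(\gamma(S))$. The main result of [8] is that the PMSP on a bipartite graph can be solved in $O(n^3)$ time. The proof there, the only one we know, solves a degree-constrained flow problem and analyses the stars left by its solution. It then uses a minimum cut to locate nodes covered by every maximum matching, deletes certain edges, and reweights the others in two cases. The last step is a weighted matching computation.

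We show that the flow, the cut and the case analysis are unnecessary. The nodes missed by a maximal matching span no edge, so its covered set $S$ satisfies

$$c(\gamma(S))=\sum_{w\in S}c(\delta(w))-c(E).$$

Only such sets need to be considered. Thus the PMSP is problem (1) with $p_w=c(\delta(w))$. Weighted degrees already occur in [8], as does the enlargement of a matching to improve a solution. There, however, an edge receives the weighted degree of *one* of its ends, and the structural analysis is needed to decide which. Counting *both* ends removes this decision.

Section 2 recalls how to search for alternating paths and proves the polymatroid characterization of [8]. Section 3 solves (1) from first principles. Section 4 proves the main result, Theorem 4.2, and corrects the linear program of [8]. The proof of Theorem 4.2 uses only Proposition 2.1, Lemma 3.1 and Lemma 4.1. If a weighted matching algorithm is taken as known, as it is in [8], then Lemma 4.1 alone suffices.

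## 2. PERFECT MATCHINGS AND THE EXTENDED POLYMATROID

Paths are simple, have at least one edge, and are identified with their edge sets. Call a path $P$ *switchable* for a matching $M$ if the symmetric difference $M\triangle P$ is a matching. The parity of the degree changes only at the two ends $w,w'$ of $P$, so in this case

$$C(M\triangle P)=C(M)\triangle\{w,w'\}. \tag{2}$$

For bipartite $G$, let $D_M$ be the digraph in which the edges of $M$ point from $V$ to $U$ and all other edges point from $U$ to $V$. The following facts are standard.

**Proposition 2.1.** *Let $M$ and $N$ be matchings of a bipartite graph $G=(UV,E)$.*

(a) *A path starting at $u\in U\setminus C(M)$ is switchable for $M$ if and only if it is directed in $D_M$ and ends in $U$ or in $V\setminus C(M)$.*

(b) *Every node of $C(M)\triangle C(N)$ is joined to another node of this set by a path switchable for both $M$ and $N$.*

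*Proof.* (a) An inner node of a path $P$ has degree at most one in $M\triangle P$ exactly when one of its two path edges is in $M$. As the first edge is not in $M$, this holds at all inner nodes exactly when $P$ is directed. If such a path ends in $U$, switching removes its last edge from $M$. If it ends in $V$, switching adds its last edge, which is allowed exactly when that end is uncovered.

(b) All degrees in $M\triangle N$ are at most two, and the nodes of degree one are those of $C(M)\triangle C(N)$. So the component containing such a node is a path $P$ ending at another one. The set $M\triangle P$ coincides with $N$ at each node of $P$ and with $M$ at every other node, so it is a matching. The same argument applies to $N\triangle P$. □

The rest of this section is not needed for the PMSP. The functions used in [8] are $f^*(S)=|\gamma(S)\cup\delta(S)|$ and $f(S)=|\gamma(S)|$, whose difference is $|\delta(S)|$. A *base* of the extended polymatroid $P(f^*-f)$ is therefore a vector $x$ with

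$$x(UV)=0,\qquad x(S)\le|\delta(S)|\quad\text{for all } S\subseteq UV.$$

The *signature* $\sigma$ of $G$ is given by $\sigma_u=1-d_u$ for $u\in U$ and $\sigma_v=d_v-1$ for $v\in V$. Theorems 2.2 and 2.4 of [8] follow from one cycle of implications.

**Theorem 2.2.** *For a bipartite graph $G=(UV,E)$, the following are equivalent.*

(i) *$G$ has a perfect matching.*

(ii) *Some $z\in[0,1]^E$ satisfies $z(\delta(w))=d_w-1$ for all $w\in UV$.*

(iii) *$\sigma$ is a base of $P(f^*-f)$.*

*Proof.* (i)⇒(ii). Take the incidence vector of the edges outside a perfect matching.

(ii)⇒(iii). We have $\sigma(S)=\sum_{v\in S\cap V}z(\delta(v))-\sum_{u\in S\cap U}z(\delta(u))$. The edges of $\gamma(S)$ cancel, and each edge of $\delta(S)$ contributes $\pm z_e$. Hence $|\sigma(S)|\le|\delta(S)|$, and in particular $\sigma(UV)=0$.

(iii)⇒(i). By definition,

$$\sigma(S)=d(S\cap V)-d(S\cap U)+|S\cap U|-|S\cap V|. \tag{3}$$

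Taking $S=UV$ gives $|U|=|V|$. Suppose a maximum matching $M$ misses $u\in U$, and let $S$ be the set of nodes reachable from $u$ in $D_M$, including $u$. Every node of $S\cap V$ is covered, since otherwise Proposition 2.1(a) and (2) would give a larger matching. A node of $U$ can be entered only from its mate, so $M$ pairs $S\cap V$ with $(S\cap U)\setminus\{u\}$. It follows also that $S$ contains every neighbour of $S\cap U$, whence $d(S\cap V)-d(S\cap U)=|\delta(S)|$. Now (3) gives $\sigma(S)=|\delta(S)|+1$, contradicting (iii). □

The last implication is the computation of [8], with the usual reachability argument in place of an appeal to the marriage theorem.

## 3. AN ALGORITHM FOR THE PROBLEM (1)

Problem (1) with $p\ge0$ can be solved greedily, because the subsets of matchable sets are the independent sets of a matroid (Edmonds and Fulkerson [6]). See [5, 9] for algorithms, and [5] for the connection with lexicographic optimality. The procedure below is Turner's priority matching method [10] with distinct priorities. We include a direct proof, so that none of these results is assumed.

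**Procedure Greedy.**

1. Number the nodes so that $p_{w_1}\ge\dots\ge p_{w_n}$, and set $M=\emptyset$.
2. For $i=1,\dots,n$: if $w_i\notin C(M)$ and some path $P$ switchable for $M$ joins $w_i$ to a node $w_j$ with $j>i$, replace $M$ by $M\triangle P$. Any one such path may be used.

**Lemma 3.1.** *If $G$ is bipartite and $p\ge0$, the procedure finds a maximal matching solving (1) in $O(n(m+n))$ time.*

*Proof.* By Proposition 2.1(a), with $U$ and $V$ interchanged when $w_i\in V$, each iteration needs at most one breadth-first search. This gives the time bound.

Among the solutions of (1), choose $N$ so that the incidence vector of $C(N)$, read in the order $w_1,\dots,w_n$, is lexicographically largest. Since $p\ge0$, the matching $N$ is maximal. Maximality and weight depend only on the covered set, so it suffices to prove that $C(M)=C(N)$ at the end.

We show by induction that, after iteration $i$, these sets agree on $w_1,\dots,w_i$. By (2), iteration $i$ preserves agreement on the earlier nodes. Suppose the sets disagree on $w_i$ after it. Proposition 2.1(b) gives a path $P$, switchable for both matchings, from $w_i$ to another node $w_j$ of disagreement. Necessarily $j>i$.

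If $w_i\notin C(M)$, then iteration $i$ made no switch although $P$ was available, which is impossible. If $w_i\notin C(N)$, then $C(N\triangle P)$ gains $w_i$ and otherwise differs from $C(N)$ only at $w_j$. It is lexicographically larger, and it is no lighter because $p_{w_i}\ge p_{w_j}\ge0$. This contradicts the choice of $N$. □

## 4. THE PERFECTLY MATCHABLE SUBGRAPH PROBLEM

**Lemma 4.1.** *Let $G$ be any graph with edge weights $c\ge0$, and put $p_w=c(\delta(w))$ for every node $w$. If $M$ is a maximal matching solving (1), then $S=C(M)$ solves the PMSP, and the optimal value is $p(S)-c(E)$.*

*Proof.* If $N$ is a maximal matching, every edge has an end in $C(N)$. The sum $p(C(N))$ therefore counts the edges of $\gamma(C(N))$ twice and all other edges once:

$$c(\gamma(C(N)))=p(C(N))-c(E). \tag{4}$$

Given any matchable set $T$, extend a matching covering $T$ to a maximal matching $N$. By $c\ge0$, identity (4) and the optimality of $M$,

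$$c(\gamma(T))\le c(\gamma(C(N)))=p(C(N))-c(E)\le p(S)-c(E)=c(\gamma(S)).\qquad\square$$

**Theorem 4.2.** *The PMSP on a bipartite graph with nonnegative edge weights can be solved in $O(n(m+n))$ time, and hence in $O(n^3)$ time.*

*Proof.* Compute the weights $p_w=c(\delta(w))$ in $O(m+n)$ time, run Procedure Greedy, and return $C(M)$. Lemmas 3.1 and 4.1 give the running time and the optimality. □

For example, give weight 2 to the four edges between $\{u_1,u_2\}$ and $\{v_1,v_2\}$, and add an edge $u_3v_1$ of weight 3. The nodes $v_1,v_2,u_1,u_2,u_3$ have weights $7,4,4,4,3$, and $c(E)=11$. The procedure may first take the edges $v_1u_3$ and $v_2u_1$. On reaching $u_2$, it may switch the path $u_2,v_1,u_3$. It returns $S=\{u_1,u_2,v_1,v_2\}$, of value $19-11=8$. By contrast, a maximum weight matching for $c$ itself contains $u_3v_1$ and induces a subgraph of weight only 7.

We turn to the linear programming formulation, on which Theorem 4.2 does not depend. The program proposed in [8], with constraints (11)–(17) there, maximizes $cz$ over $x\in[0,1]^{UV}$ and $y,z\in[0,1]^E$ subject to

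$$
\begin{aligned}
z(\delta(w))-x_w&=y(\delta(w)), && w\in UV,\\
z_e&\le x_w, && w\in UV,\ e\in\delta(w),\\
x(U)&=x(V).
\end{aligned}\tag{5}
$$

As printed, it is not a formulation of the PMSP. Take the tree with edges $uv$, $uv_1$, $uv_2$, $u_1v$, $u_2v$ and unit weights. Its matchable sets have at most four nodes, so they induce at most three edges. Yet (5) has a solution of value 4: set $x=1$ on all nodes, $(z_e,y_e)=(1,0)$ on the four pendant edges, and $(z_{uv},y_{uv})=(0,1)$.

Adding $y\le z$ repairs the program. To prove this we use the classical description of the bipartite matching polytope [7, Sect. 18.1]: in a bipartite graph, every vector $t\ge0$ on the edges with $t(\delta(w))\le1$ for all $w$ is a convex combination of incidence vectors of matchings. We write $\chi^L$ for the incidence vector of $L$.

**Proposition 4.3.** *Let $G$ be bipartite and $c\ge0$. With the additional constraints $y\le z$, the program (5) has the same optimal value as the PMSP, and it has a 0–1 optimal solution.*

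*Proof.* For any matching $M$ and $S=C(M)$, the vectors $x=\chi^S$, $z=\chi^{\gamma(S)}$, $y=\chi^{\gamma(S)\setminus M}$ are feasible and have value $c(\gamma(S))$. It remains to bound $cz$ from above.

First, every edge $uv$ has an end covered by all maximum matchings. (This fact and its proof are known; see the proof of Kőnig's theorem in [7, Chap. 16], due to de Caen.) Suppose that maximum matchings $M$ and $N$ miss $u\in U$ and $v\in V$, respectively. Then $N$ covers $u$, so Proposition 2.1(b) gives a path $P$ from $u$ switchable for both. Since $M$ is maximum, part (a) shows that $P$ ends in $U$. Thus $P$ has even length, and $N\triangle P$ is a maximum matching missing both $u$ and $v$, which is absurd.

Now let $(x,y,z)$ be feasible. The vector $t=z-y$ is nonnegative and satisfies $t(\delta(w))=x_w\le1$, so it is a convex combination $\sum_k\lambda_k\chi^{M_k}$ of matchings. Enlarge each $M_k$ along augmenting paths to a maximum matching, and let $S_k\supseteq C(M_k)$ be its covered set. Then $x\le\sum_k\lambda_k\chi^{S_k}$. Each edge $e$ has one end in all the sets $S_k$. If $w$ is its other end, then

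$$z_e\le x_w\le\sum_{k:\,w\in S_k}\lambda_k=\sum_{k:\,e\in\gamma(S_k)}\lambda_k.$$

Hence $cz\le\sum_k\lambda_k\,c(\gamma(S_k))$, which is at most the optimum of the PMSP. □

Finally, Lemma 4.1 does not require $G$ to be bipartite. Spencer and Mayr [9] solve (1) in $O(m\sqrt n\log n)$ time on an arbitrary graph without isolated nodes. For $p\ge0$, extending their solution to a maximal matching takes linear time and keeps it optimal. The same bound therefore holds for the PMSP with nonnegative edge weights on every such graph.
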